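# Sharp rates for weighted averages of returns in discounted off-policy learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted importance sampling (WIS) is stable because its estimate is an average of observed returns. Mahmood, van Hasselt and Sutton (2014) carried this idea to function approximation by placing nonnegative weights on multi-step errors. We determine how accurate such weightings can be, given $n$ independent trajectories, a discount $\gamma<1$, bounded and possibly history-dependent rewards, and no features to bootstrap from.

First, we find the minimax error of all estimators that are monotone in the discounted returns. The result holds for every environment, policy pair and $n$, up to a factor depending only on $\gamma$, and a capped form of WIS attains it. For two distinct policies on a finite irreducible chain, the root-mean-squared error in the value is $\Theta(n^{-(1-1/p)})$ for an explicit $p<2$. Thus no weighted average of discounted returns has worst-case error $O(n^{-1/2})$ there, even when ordinary per-decision importance sampling does.

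Second, we treat WIS-LSTD($\lambda$), which avoids this bound by averaging undiscounted returns. On the same chains, if the second moments of its traces decay geometrically, other consistent weights can reduce its variance from reward noise by a factor of at most $(1+\gamma\lambda)^2$, and this constant is sharp. If they grow geometrically, we find the optimal rate for its class and show that WIS-LSTD($\lambda$) misses it by a power of $n$.

## 1 Weighted importance sampling and multi-step returns

Given samples $Y_k$ with importance-sampling ratios $\rho_k$, the WIS estimate is

$$\frac{\sum_k\rho_kY_k}{\sum_k\rho_k}=\arg\min_\theta\sum_k\rho_k(Y_k-\theta)^2 .$$

It stays within the range of the samples however large the ratios are. Mahmood et al. (2014) used the least-squares form on the right to build WIS-LSTD($\lambda$), in which each truncated return contributes a squared error with a nonnegative weight. Mahmood and Sutton (2015) developed versions of linear complexity.

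Ordinary importance sampling has a different advantage in sequential problems. It can be applied *per decision*, so that each reward is weighted only by the ratios that precede it (Precup, Sutton & Singh 2000). Discounting can then offset the growth of the ratios and give error $O(n^{-1/2})$ over an infinite horizon. Sutton and Barto (2018, Section 5.9) ask whether WIS has a per-decision version.

We show that an average of discounted returns cannot match the per-decision rate, however its weights are computed from the states and actions. Suppose a late positive reward is instead paid at the first step, at its discounted value. No truncated return decreases, so no weighted average of them decreases. But the early payment is small enough to be hidden by noise in the first reward. An average that responds correctly to the late reward must therefore respond too strongly to that noise. This argument gives bounds that are tight up to constants, and variants of it show how far WIS-LSTD($\lambda$) can be improved.

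## 2 Monotone estimators and capped WIS

An *environment* generates $S_0$, and generates each $S_{t+1}$ from the preceding states and actions. Actions come from a finite set and are drawn from a behavior policy $b(\cdot|S_t)$. The target policy $\pi$ takes only actions that $b$ can take, and $\rho_t\doteq\pi(A_t|S_t)/b(A_t|S_t)$.

A *reward model* specifies each $R_t\in[-1,1]$ as a function of $(\xi,S_0,A_0,\dots,S_t)$. Here $\xi$ is unobserved randomness, independent of the states and actions. We allow dependence on the history because, under function approximation, the agent's state need not determine the reward distribution. Let $\mathcal F_t$ be generated by $(\xi,S_0,A_0,\dots,S_t)$, so that $\mathbb E[\rho_t|\mathcal F_t]=1$. Unmarked expectations are under $b$.

Fix $\gamma\in(0,1)$ and $\lambda\in(0,1]$, and put $\beta\doteq\gamma\lambda$ and $H\doteq1/(1-\gamma)$. For $t\ge1$ define

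$$Z_t\doteq\lambda^{t-1}\rho_0\cdots\rho_{t-1},\qquad \bar Z_t\doteq\gamma^{t-1}Z_t,\qquad G_t\doteq\sum_{u=1}^t\gamma^{u-1}R_u,\qquad \bar G_t\doteq\sum_{u=1}^tR_u .$$

We call $G_t$ a *return* and $\bar G_t$ a *flat return*. From $n$ independent trajectories, indexed by $k$, we estimate

$$v\doteq\sum_{t\ge1}\beta^{t-1}\mathbb E_\pi[R_t]=\sum_{t\ge1}\mathbb E[\bar Z_tR_t].$$

For $\lambda=1$ this is the value of $\pi$. For any $\lambda$ it is the TD($\lambda$) solution for the single feature $\phi_t=\mathbf 1\{t=0\}$. The *risk* of an estimator is the supremum over reward models of its root-mean-squared error. Estimators may know the environment and both policies.

**Definition.** An estimator is *monotone* if, with all states and actions fixed, it does not decrease under a change of rewards that decreases none of the $G_{k,t}$. It is *flat-monotone* if the same holds with $\bar G_{k,t}$ in place of $G_{k,t}$. We write $\mathcal R_n$ and $\bar{\mathcal R}_n$ for the infimum of the risk over these two classes.

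Every nonnegative weighting of returns is monotone, even if its weights depend on the states and actions of the whole sample. This covers WIS with clipped, truncated or fitted ratios, as well as weighted medians. For the feature above, it covers every least-squares method that puts such weights on discounted multi-step errors. Each $G_t$ is a nonnegative combination of flat returns, so monotone estimators are also flat-monotone.

We now construct the estimator that attains $\mathcal R_n$ up to a constant. Given $M>0$, cap the trace at the decaying level $\kappa_t\doteq M\gamma^{t-1}$:

$$c_1\doteq\min(\rho_0,\kappa_1),\qquad c_{t+1}\doteq\min(\lambda\rho_tc_t,\ \kappa_{t+1}). \tag{1}$$

Weight $G_t$ by the expected decrease of the trace:

$$w_t\doteq c_t-\mathbb E[c_{t+1}|\mathcal F_t]=c_t-\sum_a\min\big(\lambda\pi(a|S_t)c_t,\ b(a|S_t)\kappa_{t+1}\big). \tag{2}$$

Then $(1-\lambda)c_t\le w_t\le c_t\le\min(Z_t,\kappa_t)$. With $W\doteq\sum_tw_t$, the *capped WIS estimator* is

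$$\hat v_M\doteq\frac{\sum_k\sum_tw_{k,t}G_{k,t}}{\sum_kW_k}. \tag{3}$$

Here and below, $0/0\doteq0$. This estimator is monotone and is bounded by the largest observed return in absolute value.

Let $\ell_t\ge0$ be the amount that the cap removes at step $t$ in (1), and let $L\doteq\sum_t\gamma^{t-1}\mathbb E[\ell_t]$. Let $M_n$ be any solution of

$$M^2=n\,(1+\mathbb E[W^2]),\qquad\text{and put}\qquad \varepsilon_n\doteq M_n/n+L(M_n). \tag{4}$$

A solution exists (Appendix A.1). The estimator uses knowledge of the environment only through the number $M$.

Truncation of importance weights was analyzed by Ionides (2008). Recursive caps like (1) appear in Munos et al. (2016) and, with a decaying level, in Daley et al. (2023), where they serve as coefficients of TD errors. Daley, Machado and White (2024) relate decreasing coefficients to averages of returns in the on-policy case. Equation (2) is the Doob decomposition of the capped trace, which turns it into weights that are nonnegative on every trajectory.

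## 3 Analysis of the monotone estimators

Theorems 1 and 2 show that $\varepsilon_n$ is the minimax risk of monotone estimators, up to factors depending only on $\gamma$. They need no Markov assumption and no bound on the ratios. Theorem 3 evaluates this risk for finite chains.

**Theorem 1.** *For every environment, policy pair and $n\ge1$, every monotone estimator has risk at least $\varepsilon_n/(112H)$.*

**Theorem 2.** *For every $M>0$, capped WIS has risk at most $2H\big(\sqrt{\mathbb E[W^2]/n}+L\big)$. For $M=M_n$ this is at most $2H\varepsilon_n$.*

By a *finite chain* we mean a finite-state Markov environment that is irreducible under $\pi$, with $\pi\ne b$. For $q\ge1$, let $\sigma(q)$ be the spectral radius of

$$P_q(s,s')\doteq\sum_{a:\,b(a|s)>0}b(a|s)\left(\frac{\pi(a|s)}{b(a|s)}\right)^qP(s'|s,a).$$

If the policies ignore the state, then $\sigma(q)=\mathbb E[\rho_0^q]$. In general $\sigma$ is continuous and log-convex, with $\sigma(1)=1$ and $\sigma(2)>1$ (Appendix A.3). Constants in asymptotic notation may depend on the chain, $\gamma$ and $\lambda$.

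**Theorem 3.** *On a finite chain,*

$$\mathcal R_n\asymp\begin{cases}n^{-1/2}&\text{if }\lambda^2\sigma(2)<1,\\ (\log n/n)^{1/2}&\text{if }\lambda^2\sigma(2)=1,\\ n^{-(1-1/p)}&\text{if }\lambda^2\sigma(2)>1,\end{cases}$$

*where $p$ is the unique root in $(1,2)$ of*

$$\lambda^p\,\gamma^{2-p}\,\sigma(p)=1. \tag{5}$$

*In the last case, capped WIS attains the rate with $M=n^{1/p}$. For $\lambda=1$ the last case always holds.*

All proofs are in the Appendix.

For comparison, the per-decision estimator $\frac1n\sum_{k,t}\bar Z_{k,t}R_{k,t}$ has risk $O(n^{-1/2})$ whenever $\gamma^2\lambda^2\sigma(2)<1$. The threshold in Theorem 3 does not involve $\gamma$. Stronger discounting improves the exponent for an average of returns, but never brings it up to $1/2$.

Earlier minimax bounds apply to all estimators, and so cannot detect this gap (e.g., Wang, Agarwal & Dudík 2017). The closest in form is that of Hu and Wager (2023), who obtain polynomial rates for average rewards under partial observability. Their slow rate is intrinsic to the problem, whereas Theorem 3 also applies to problems that another method solves at the parametric rate. Liu, Bacon and Brunskill (2020) compare the variances of particular estimators. The consistent weighted per-decision estimator of Thomas (2015) normalizes each time step separately. It averages rewards rather than returns and is not monotone in general.

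## 4 How far WIS-LSTD($\lambda$) can be improved

Following Sutton et al. (2014), WIS-LSTD($\lambda$) treats discounting as partial termination and weights flat returns. Take the feature $\mathbf 1\{t=0\}$, no regularization and an unbounded data horizon. Equation (7) of Mahmood et al. (2014), summed over trajectories, then becomes

$$\hat v^{\rm WL}=\frac{\sum_{k,t}\bar Z_{k,t}\bar G_{k,t}}{\sum_{k,t}\bar Z_{k,t}}. \tag{6}$$

This estimator is flat-monotone. Flat returns are unbounded, so it need not lie in $[-H,H]$.

On a finite chain, $\mathbb E[\bar Z_t^2]\asymp(\beta^2\sigma(2))^t$. When $\beta^2\sigma(2)>1$, let $\alpha$ be the unique root in $(1,2)$ of $\beta^\alpha\sigma(\alpha)=1$. Comparison with (5) gives $\alpha>p$. Theorem 4 finds the best rate in the flat-monotone class, and Theorem 5 shows that (6) can fall short of it.

**Theorem 4.** *On a finite chain, if $\beta^2\sigma(2)<1$ then $\bar{\mathcal R}_n\asymp n^{-1/2}$. If $\beta^2\sigma(2)>1$ then*

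$$\bar{\mathcal R}_n\asymp\left(\frac{\log^2n}{n}\right)^{1-1/\alpha},$$

*and a weighted average of flat returns attains this rate. In the latter case, a truncated per-decision estimator has the smaller risk $O(n^{-(1-1/\alpha)})$.*

**Theorem 5.** *On a finite chain with $\beta^2\sigma(2)>1$, if every reward equals $1$, then the root-mean-squared error of (6) is $\Omega(n^{-(\alpha-1)/2}\log n)$.*

Since $(\alpha-1)/2<1-1/\alpha$, better weights gain a power of $n$. The loss occurs with identical returns and widely varying ratios, which is the situation that motivates WIS.

When $\beta^2\sigma(2)<1$, the question is about constants. A *flat weighting* is an estimator $\sum_{k,t}\omega_{k,t}R_{k,t}$ with summable coefficients $\omega_{k,1}\ge\omega_{k,2}\ge\dots\ge0$ that depend only on the states and actions in the sample. These are exactly the nonnegative weightings of flat returns with summable reward coefficients. Such an estimator is *consistent* if it converges in probability to $v$ for every reward model.

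Independent unit-variance noise in the rewards contributes $\Gamma_n/n$ to its conditional variance, where $\Gamma_n\doteq n\sum_{k,t}\omega_{k,t}^2$.

**Theorem 6.** *On a finite chain with $\beta^2\sigma(2)<1$, estimator (6) has*

$$\Gamma_n\to\Gamma\doteq(1-\beta^2)\sum_tt\,\mathbb E[\bar Z_t^2]\quad\text{almost surely.}$$

*Every consistent flat weighting has $\Gamma_n\ge\Gamma/(1+\beta)^2-o_P(1)$. For each $\beta$, no smaller constant can replace $(1+\beta)^2$ on all such chains.*

Finally, the capped weights extend to linear function approximation. Let $\boldsymbol\phi_t\in\mathbb R^m$ be features of the state–action history, with $\|\boldsymbol\phi_t\|\le1$. Give weight $w_{k,t}$ to the squared error of the bootstrapped return $G_{k,t}+\gamma^t\boldsymbol\theta^\top\boldsymbol\phi_{k,t}$. The least-squares fixed point, which we call *capped WIS-LSTD($\lambda$)*, solves $\hat{\mathbf A}\hat{\boldsymbol\theta}=\hat{\mathbf b}$, where

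$$\hat{\mathbf A}\doteq\frac1n\sum_{k,t}w_{k,t}\boldsymbol\phi_{k,0}(\boldsymbol\phi_{k,0}-\gamma^t\boldsymbol\phi_{k,t})^\top,\qquad \hat{\mathbf b}\doteq\frac1n\sum_{k,t}w_{k,t}G_{k,t}\boldsymbol\phi_{k,0}.$$

Its target is the TD($\lambda$) solution for the start distribution, $\boldsymbol\theta_*\doteq\mathbf A^{-1}\mathbf b$, where

$$\mathbf A\doteq\sum_t\beta^{t-1}\mathbb E_\pi[\boldsymbol\phi_0(\boldsymbol\phi_{t-1}-\gamma\boldsymbol\phi_t)^\top],\qquad \mathbf b\doteq\sum_t\beta^{t-1}\mathbb E_\pi[R_t\boldsymbol\phi_0].$$

**Theorem 7.** *Let $M=M_n$ and $\delta\in(0,1)$, and let $\mathbf A$ have least singular value $\nu>0$. If $H\varepsilon_n\le\nu\sqrt\delta/6$, then with probability at least $1-\delta$,*

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta_*\|\le\frac{3(1+2\|\boldsymbol\theta_*\|)H\varepsilon_n}{\nu\sqrt\delta}.$$

*For tabular features and any $M$, if every state starts some trajectory with $W_k>0$, then $\hat{\boldsymbol\theta}$ is unique and $\|\hat{\boldsymbol\theta}\|_\infty\le H$.*

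Unlike the original algorithm, this one uses only the first state of each trajectory as a starting point. It also needs the probabilities of all actions at the visited states.

Trajectories of length $O(\log n)$ suffice. Setting $\kappa_t=0$ for $t>T$ replaces $W$ by $\mathbb E[W|\mathcal F_T]$, which cannot increase its second moment, and adds at most $H\beta^T$ to the bias in Appendix A.2.

## 5 An example

Take one state, two actions, a uniform behavior policy, a deterministic target policy and $\lambda=1$. Then $\sigma(q)=2^{q-1}$. With $y\doteq\log_2(1/\gamma)$, we have $p=(1+2y)/(1+y)$, and $\alpha=1/(1-y)$ when $y<1/2$. The table gives the exponent $e$ in the risk $n^{-e}$, ignoring logarithms, for $y\ne1/2$.

| Estimator | Exponent | $\gamma=0.7$ | $\gamma=0.9$ |
|---|---|---|---|
| Per-decision, truncated if needed | at least $\min(y,1/2)$ | $0.5$ | $\ge0.152$ |
| Best flat-monotone | $\min(y,1/2)$ | $0.5$ | $0.152$ |
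| Best monotone (capped WIS) | $y/(1+2y)$ | $0.254$ | $0.117$ |
| WIS-LSTD(1), for $y<1/2$ | at most $y/(2-2y)$ | – | $\le0.090$ |

At $\gamma=0.7$, any average of returns needs nearly the square of the sample size that per-decision importance sampling needs. At $\gamma=0.9$, capped WIS is both bounded and polynomially more accurate than WIS-LSTD(1).

The hard instance for monotone estimators is simple here. The first reward is noisy, and a bonus may be paid if the first $T=\Theta(\log n)$ actions all agree with the target policy. This is a fully observed MDP with $O(\log n)$ states and known transitions.

The random walks of Mahmood et al. (2014) do not exhibit heavy-tailed traces. There, a left step and a right step together multiply the ratio by $0.02\times1.98<1$, so every product of ratios from the start state is at most $1.98^6$.

## 6 Conclusion

Requiring an off-policy estimate to be an average of discounted returns can change its rate of convergence. We found the minimax error under this requirement and an estimator that attains it up to a constant. Flat returns, as used by WIS-LSTD($\lambda$), reduce the cost but give up boundedness. For them we found the optimal rate when the traces' second moments grow geometrically, and the sharp limit on reducing noise variance when they decay geometrically.

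The lower bounds do not cover non-monotone methods, such as those that use signed weights or bootstrap from informative features. We leave open the choice of the cap from data and the analysis of a single continuing trajectory.

## Appendix

Quantities evaluated at an infinite stopping time are taken to be zero.

### A.1 Proof of Theorem 1

The following lemma adds one step to Le Cam's two-point method (Tsybakov 2009, Chapter 2). The two reward models may be easy to tell apart. We compare them through a third, artificial data set.

**Lemma 1.** *Let $r_t\in[0,1]$ be functions of $(S_0,A_0,\dots,S_t)$, and let $v(r)\doteq\sum_t\mathbb E[\bar Z_tr_t]$.*

*(a) If $\zeta\doteq\sum_t\gamma^{t-1}r_t$ has $\mathbb E[\zeta^2]\le1/n$, then $\mathcal R_n\ge v(r)/28$.*

*(b) If $\zeta\doteq\sup_t\frac1t\sum_{u\le t}r_u$ has $\mathbb E[\zeta^2]\le1/n$, then $\bar{\mathcal R}_n\ge v(r)/28$.*

*Proof.* Let $\xi$ have density $f^2$, where $f(x)=\sqrt3\,(1-2|x|)_+$. Then $|\xi|\le1/2$, $\mathbb E[\xi]=0$ and $\int f'^2=12$. Put $e_t=\mathbf 1\{t=1\}$ in case (a) and $e_t=1$ in case (b). On the same states and actions, define

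$$R^0_t=\xi e_t,\qquad R^1_t=\xi e_t+r_t/7,\qquad R'_t=(\xi+\zeta/7)e_t .$$

The first two are reward models, with $v=0$ and $v=v(r)/7$. The third may depend on the future and is used only for comparison. Write $P^0,P^1,P'$ for the laws of the three samples of size $n$.

For any shift $z$, we have $\int(f(x-z)-f(x))^2dx\le12z^2$. The Hellinger affinity between single trajectories with rewards $R^0$ and $R'$ is therefore at least $1-6\,\mathbb E[\zeta^2]/49$. Affinities multiply, so the affinity between $P^0$ and $P'$ is at least $1-6/49$. Their total variation distance is then at most $\sqrt{1-(1-6/49)^2}<1/2$.

In case (a), every return under $R^1$ is at most the corresponding return under $R'$. In case (b), the same holds for flat returns. Let $E$ be the set of samples that either contain a reward outside $[-1,1]$ or have $\hat v\ge v(r)/14$. Monotonicity gives

$$P^1(E)\le P'(E)\le P^0(E)+1/2 .$$

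Hence $P^0(E)\ge1/4$ or $P^1(E^c)\ge1/4$. Under one of the two reward models, the error is thus at least $v(r)/14$ with probability at least $1/4$. ∎

Because $c_t\le\kappa_t\to0$, telescoping (2) gives

$$\mathbb E\Big[\sum_{u\ge t}w_u\,\Big|\,\mathcal F_t\Big]=c_t. \tag{7}$$

Since $W^2\le2\sum_tw_t\sum_{u\ge t}w_u$, it follows that

$$\mathbb E[W^2]\le2\sum_t\mathbb E[w_tc_t]. \tag{8}$$

We also have $W/M\le\sum_t\min(Z_t/M,\gamma^{t-1})$. By dominated convergence, $(1+\mathbb E[W^2])/M^2$ is continuous in $M$ and tends to $0$ as $M\to\infty$. It is at least $1$ at $M=1$. So (4) has a solution, and every solution has $M_n\ge\sqrt n$.

Fix $M=M_n$. We apply Lemma 1(a) three times. In each case, (4) gives $\mathbb E[\zeta^2]\le1/n$.

1. Take $r_1=1/M$ and all other $r_t=0$. Then $\zeta=v(r)=1/M$.
2. Take $r_t=w_t/\kappa_t$. Then $\zeta=W/M$. By $Z_t\ge c_t$ and (8), $v(r)=\sum_t\mathbb E[Z_tw_t]/M\ge\mathbb E[W^2]/(2M)$.
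3. Take $r_t=\mathbf 1\{\ell_t>0\}/H$, and let $\tau$ be the first $t$ with $\ell_t>0$. Then $\zeta\le\gamma^{\tau-1}=c_\tau/M$. By (7) and Jensen's inequality, $\mathbb E[c_\tau^2]\le\mathbb E[W^2]$. Since $\ell_t\le Z_t$, we have $v(r)\ge L/H$.

The first two give $M/n=(1+\mathbb E[W^2])/M\le84\,\mathcal R_n$. The third gives $L\le28H\mathcal R_n$. Hence $\varepsilon_n\le112H\mathcal R_n$. ∎

### A.2 Proof of Theorem 2

Let $N\doteq\frac1n\sum_{k,t}w_{k,t}G_{k,t}$ and $D\doteq\frac1n\sum_kW_k$. By (7), $\mathbb E[N]=\sum_t\gamma^{t-1}\mathbb E[c_tR_t]$. Therefore

$$|\mathbb E[N]-v|\le B\doteq\sum_t\gamma^{t-1}\mathbb E[Z_t-c_t].$$

We have $\mathbb E[Z_1-c_1]=\mathbb E[\ell_1]$ and $\mathbb E[Z_{t+1}-c_{t+1}]=\lambda\,\mathbb E[Z_t-c_t]+\mathbb E[\ell_{t+1}]$. Summing gives $B=L/(1-\beta)\le HL$. Since $|G_t|\le H$,

$$\|N-v\|_{L^2}\le H\big(\sqrt{\mathbb E[W^2]/n}+L\big). \tag{9}$$

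Also $\mathbb E[D]=1-\mathbb E[\ell_1]$, so $\|1-D\|_{L^2}\le\sqrt{\mathbb E[W^2]/n}+L$. Finally,

$$\hat v_M-v=(N-v)+\hat v_M(1-D),\qquad|\hat v_M|\le H,$$

including when $D=0$. This proves the first claim. The second follows because $\sqrt{\mathbb E[W^2]/n}\le M_n/n$ at $M=M_n$. ∎

### A.3 Proof of Theorem 3

The matrix $P_q$ has the same positive entries as the transition matrix under $\pi$, so it is irreducible. Let $h>0$ be its right Perron eigenvector. Then

$$\mathbb E[\rho_t^qh(S_{t+1})|\mathcal F_t]=\sigma(q)h(S_t),$$

and hence $\mathbb E[(\rho_0\cdots\rho_{t-1})^q]\asymp\sigma(q)^t$. Hölder's inequality shows that $\sigma$ is log-convex. It is continuous because $P_q$ is.

The matrix $P_1$ is stochastic, so $\sigma(1)=1$. The row sums of $P_2$ are at least $1$, and one is larger because $\pi\ne b$. Irreducibility then gives $\sigma(2)>1$. These facts give the existence and uniqueness of $p$ and $\alpha$.

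Let $\bar\rho>1$ be the largest ratio. The next lemma is the classical Cramér–Lundberg martingale argument.

**Lemma 2.** *Suppose $d>0$ and $q>1$ satisfy $\beta d^{q-1}\sigma(q)=1$. Define*

$$U_t\doteq d^{t-1}\rho_0\cdots\rho_{t-1},\qquad\tau_x\doteq\inf\{t\ge1:U_t>x\},\qquad\psi(x)\doteq\mathbb E[\bar Z_{\tau_x}].$$

*There is $C\ge1$ such that $\psi(x)\le Cx^{1-q}$ for $x>0$, and $\psi(x)\ge x^{1-q}/C$ for $x\ge1$.*

*Proof.* The process $X_t=\bar Z_tU_t^{q-1}h(S_t)$ is a martingale, and

$$\mathbb E[X_T;\,\tau_x>T]\le x^{q-1}\beta^{T-1}\max h\to0 .$$

Optional stopping thus gives $\mathbb E[X_{\tau_x}]=\mathbb E[X_1]>0$. On $\{\tau_x<\infty\}$ we have $U_{\tau_x}>x$. For $x\ge1$ we also have $U_{\tau_x}\le\bar\rho\max(1,d)\,x$. Both bounds follow. ∎

Take $d=\lambda/\gamma$, so that $Z_t=\gamma^{t-1}U_t$. Then $c_t\le\gamma^{t-1}\int_0^M\mathbf 1\{t\ge\tau_x\}\,dx$. By (8) and (7),

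$$\mathbb E[W^2]\le2\int_0^M\mathbb E\Big[\gamma^{\tau_x-1}\sum_{t\ge\tau_x}w_t\Big]dx\le2\int_0^M\psi(x)\,dx. \tag{10}$$

Since $c_t=Z_t$ for $t<\tau_M$,

$$L=(1-\beta)B\le(1-\beta)\,\mathbb E\Big[\sum_{t\ge\tau_M}\bar Z_t\Big]=\psi(M). \tag{11}$$

*Case $\lambda^2\sigma(2)>1$.* Lemma 2 applies with $q=p$. By (10) and (11), $\mathbb E[W^2]=O(M^{2-p})$ and $L=O(M^{1-p})$. Theorem 2 with $M=n^{1/p}$ gives the upper bound.

For the lower bound, take $r_t=\mathbf 1\{t=\tau_x\}$ with $x=(Cn)^{1/p}$. On $\{\tau_x<\infty\}$,

$$\zeta^2=\gamma^{2(\tau_x-1)}=\bar Z_{\tau_x}/U_{\tau_x}\le\bar Z_{\tau_x}/x .$$

So $\mathbb E[\zeta^2]\le\psi(x)/x\le1/n$. Lemma 1(a) gives $\mathcal R_n\ge\psi(x)/28=\Omega(n^{1/p-1})$.

*Case $\lambda^2\sigma(2)<1$.* Here $\sum_t\mathbb E[Z_t^2]<\infty$, so (8) bounds $\mathbb E[W^2]$ uniformly in $M$. Since $\ell_t\le Z_t^2/\kappa_t$, we have $L=O(1/M)$. Theorem 2 with $M=n$ gives the upper bound. Theorem 1 and $M_n\ge\sqrt n$ give the lower bound.

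*Case $\lambda^2\sigma(2)=1$.* Lemma 2 applies with $q=2$, and always $\psi\le\sum_t\mathbb E[\bar Z_t]\le H$. For $M=n$, (10) and (11) give $\mathbb E[W^2]=O(\log n)$ and $L=O(1/n)$. This proves the upper bound.

In this case $\lambda<1$ and $\mathbb E[Z_t^2]\asymp1$. The cap is inactive for $t\le\log M/\log(\bar\rho/\gamma)$, and there $w_t\ge(1-\lambda)Z_t$. At $M=M_n\ge\sqrt n$ we obtain $\mathbb E[W^2]\ge\sum_t\mathbb E[w_t^2]=\Omega(\log n)$. Since $\varepsilon_n\ge\sqrt{\mathbb E[W^2]/n}$, Theorem 1 gives the lower bound. ∎

### A.4 Proof of Theorem 4

Suppose $\beta^2\sigma(2)<1$. The flat-monotone estimator $\frac{1-\beta}{n}\sum_{k,t}\bar Z_{k,t}\bar G_{k,t}$ is unbiased. Its variance is $O(1/n)$ because $\sum_tt\|\bar Z_t\|_{L^2}<\infty$. Lemma 1(b), with $r_1=n^{-1/2}$ and all other $r_t=0$, gives the lower bound.

Now suppose $\beta^2\sigma(2)>1$. Use Lemma 2 with $d=\beta$ and $q=\alpha$, so that $U_t=\bar Z_t$. For $x>1$, we have $x<\bar Z_{\tau_x}\le\bar\rho x$ whenever $\tau_x<\infty$. Also $\bar Z_t\le\bar\rho^{\,t}$. Therefore

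$$\Pr(\tau_x<\infty)\asymp x^{-\alpha},\qquad\tau_x\ge\log x/\log\bar\rho. \tag{12}$$

*Lower bound.* In Lemma 1(b), take $r_t=\mathbf 1\{t=\tau_x\}$. Then $\zeta=1/\tau_x$, so $\mathbb E[\zeta^2]=O(x^{-\alpha}/\log^2x)$. For large $n$ this is at most $1/n$ when $x=(C'n/\log^2n)^{1/\alpha}$ with a sufficiently large constant $C'$. The bound follows from $v(r)=\psi(x)\asymp x^{1-\alpha}$.

*Upper bound.* Let $T=\lceil\log n/\log(1/\beta)\rceil$ and $M=(n/\log^2n)^{1/\alpha}$. In (1)–(3), replace $\lambda$ by $\beta$, $\kappa_t$ by $M\mathbf 1\{t\le T\}$, and $G_t$ by $\bar G_t$. Equations (7) and (8) still hold. Now $c_t\le\min(\bar Z_t,M)$, so the argument for (10) gives

$$\mathbb E[W^2]\le2\int_0^M\psi(x)\,dx=O(M^{2-\alpha}).$$

The bias of the numerator $N$ is at most $\sum_t\mathbb E[\bar Z_t-c_t]\le(\psi(M)+\beta^T)/(1-\beta)$. Once $M\ge\bar\rho$, we have $\mathbb E[W]=1$. Every flat return with positive weight is at most $T$ in absolute value. The decomposition in A.2 then bounds the risk by

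$$2T\sqrt{\mathbb E[W^2]/n}+\frac{\psi(M)+\beta^T}{1-\beta}=O(M^{1-\alpha}).$$

*Per-decision comparison.* Average $\sum_{t<\tau_M}\bar Z_tR_t$ over the trajectories. The bias is at most $\psi(M)/(1-\beta)$. The second moment of one term is at most

$$\frac2{1-\beta}\sum_t\mathbb E[\bar Z_t^2;\,t<\tau_M]\le\frac2{(1-\beta)^2}\int_0^M\psi(x)\,dx .$$

Taking $M=n^{1/\alpha}$ gives the stated risk. ∎

### A.5 Proof of Theorem 5

Here $\bar G_t=t$ and $v=1/(1-\beta)$. Use the stopping times of A.4 with $x=n$. Let $E_k$ be the event that trajectory $k$ is the only one with $\tau_n<\infty$, and that

$$\sum_{j\ne k}\sum_t\bar Z_{j,t}\le4n/(1-\beta).$$

By independence, Markov's inequality and (12),

$$\Pr(E_k)\ge\Pr(\tau_n<\infty)\big(3/4-O(n^{1-\alpha})\big)=\Omega(n^{-\alpha}).$$

The events are disjoint, so their union has probability $\Omega(n^{1-\alpha})$.

Let $t_0=\lfloor\log n/(2\log\bar\rho)\rfloor$. For $t\le t_0$ we have $\bar Z_{k,t}\le\sqrt n$. On $E_k$, for large $n$, the total weight in (6) on times $t\le t_0$ is therefore at most

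$$t_0\sqrt n+4n/(1-\beta)\le5n/(1-\beta).$$

The total weight on times $t>t_0$ exceeds $n$. Hence $\hat v^{\rm WL}\ge(1-\beta)t_0/6$, and the error on $E_k$ is $\Omega(\log n)$. ∎

### A.6 Proof of Theorem 6

The inequality below is a form of the dual Doob inequality for potentials (Garsia 1973). The extremal weights are a simple case of the max-plus decomposition of El Karoui and Meziou (2008).

Let $J_t\doteq(1-\beta)\sum_{u\ge t}\bar Z_u$. Since $\mathbb E[\bar Z_{u+j}|\mathcal F_u]=\beta^j\bar Z_u$,

$$\mathbb E[J_t|\mathcal F_t]=\bar Z_t,\qquad\mathbb E[J_t^2]=(1-\beta^2)\sum_{u\ge t}\mathbb E[\bar Z_u^2].$$

Thus $\sum_t\mathbb E[J_t^2]=\Gamma<\infty$. Estimator (6) has $\omega_{k,t}=J_{k,t}/\sum_jJ_{j,1}$, so the strong law gives $\Gamma_n\to\Gamma$.

Now take any consistent flat weighting. Fix $T$, and apply it to the rewards $R_u=(1-\beta)u\bar Z_u\mathbf 1\{u\le T\}$. These rewards are bounded, so by linearity consistency applies to them. Because $\omega_{k,u}\le\omega_{k,t}$ for $u\ge t$,

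$$\hat v=(1-\beta)\sum_k\sum_{t\le u\le T}\omega_{k,u}\bar Z_{k,u}\le\sum_{k,t}\omega_{k,t}J_{k,t}\le\sqrt{\Gamma_n}\,\Big(\frac1n\sum_{k,t}J_{k,t}^2\Big)^{1/2}.$$

The last factor tends to $\sqrt\Gamma$. The left side tends in probability to $(1-\beta)\sum_{u\le T}u\,\mathbb E[\bar Z_u^2]$, which increases to $\Gamma/(1+\beta)$ as $T\to\infty$. This proves the lower bound.

For sharpness, take one state and a deterministic target policy whose action $a^*$ has behavior probability $\eta\in(\beta^2,1)$. Then $\beta^2\sigma(2)=\beta^2/\eta<1$. Define

$$J_t^*\doteq\frac{1-\beta}{1-\eta}\sum_{u\ge t}\bar Z_u\mathbf 1\{A_u\ne a^*\},\qquad\omega_{k,t}\doteq\frac{J^*_{k,t}}{\sum_jJ^*_{j,1}} .$$

We have $\mathbb E[J_t^*|\mathcal F_t]=\bar Z_t$, so this flat weighting is consistent by the strong law. At most one term of $J_t^*$ is nonzero, so

$$\mathbb E[(J_t^*)^2]=\frac{(1-\beta)^2}{1-\eta}\sum_{u\ge t}\mathbb E[\bar Z_u^2].$$

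Therefore $\Gamma/\Gamma_n\to(1+\beta)(1-\eta)/(1-\beta)$. This tends to $(1+\beta)^2$ as $\eta\downarrow\beta^2$. ∎

### A.7 Proof of Theorem 7

Bound (9) holds, with the same proof, for vector-valued rewards of Euclidean norm at most $1$. Moreover,

$$\boldsymbol\phi_0-\gamma^t\boldsymbol\phi_t=\sum_{u\le t}\gamma^{u-1}(\boldsymbol\phi_{u-1}-\gamma\boldsymbol\phi_u).$$

So $\hat{\mathbf A}$ is the statistic $N$ for the matrix rewards $\boldsymbol\phi_0(\boldsymbol\phi_{u-1}-\gamma\boldsymbol\phi_u)^\top$, which have Frobenius norm at most $2$ and target $\mathbf A$. Likewise, $\hat{\mathbf b}-\hat{\mathbf A}\boldsymbol\theta_*$ is the statistic $N$ for rewards of norm at most $1+2\|\boldsymbol\theta_*\|$, with target $\mathbf 0$. By (9) and Markov's inequality, with probability at least $1-\delta$,

$$\|\hat{\mathbf A}-\mathbf A\|_F\le2H\varepsilon_n\sqrt{2/\delta}\le\nu/2,\qquad\|\hat{\mathbf b}-\hat{\mathbf A}\boldsymbol\theta_*\|\le(1+2\|\boldsymbol\theta_*\|)H\varepsilon_n\sqrt{2/\delta}.$$

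On this event $\|\hat{\mathbf A}^{-1}\|\le2/\nu$, and the first claim follows.

For tabular features, $\hat{\mathbf A}\boldsymbol\theta=\hat{\mathbf b}$ says that each $\theta(s)$ is a weighted average of the values $G_{k,t}+\gamma^t\theta(S_{k,t})$ over trajectories that start at $s$. This averaging map is a $\gamma$-contraction in the maximum norm. It maps $[-H,H]^m$ into itself because $|G_t|+\gamma^tH\le H$. Its unique fixed point therefore lies in $[-H,H]^m$. ∎
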